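\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

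\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{The Exact Time Exponents of Inference in \\ Large Random Kronecker Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random Kronecker graph model summarizes a network on $N$ vertices by a small initiator matrix. To serve as a graph feature, the initiator must be inferred quickly and without knowing the vertex labels. We determine how quickly this can be done, in the dense signal-plus-noise regime of Liao, Xia, Niu, and Xiao.
We prove that distinguishing two initiators takes time $N^{2-1/\tau+o(1)}$, where $\tau$ is the smallest matching number of a tree whose densities in the two initiators differ, and $\tau=1$ if their traces differ. If the traces agree and there is no such tree, no algorithm succeeds in time $N^{2-\epsilon}$. The lower bounds are unconditional and hold for all adaptive randomized algorithms that read entries of the adjacency matrix.
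The possible subquadratic exponents are therefore $1,\frac32,\frac53,\frac74,\ldots$, and we show that each one occurs. Apart from the trace, subquadratic algorithms learn exactly what the Weisfeiler--Leman test learns about the initiator.
For a generic $m\times m$ initiator, the optimal estimation error in time $q\in[N^{3/2},N^2]$ is $N^{3/2+o(1)}/q$. Estimation to any fixed accuracy is possible in near-linear time when $m=2$, and takes time $N^{3/2+o(1)}$ for every $m\ge3$.
\end{abstract}

\section{Introduction}

Large networks are often compared through the parameters of a fitted random graph model. When many graphs have to be processed, the cost of a fit matters as much as its accuracy.

The random Kronecker graph \cite{leskovec} is a popular model for this purpose. Its $N=m^K$ vertices are labeled by words of $K$ digits, and its edge probabilities are the entries of the $K$-th Kronecker power of an $m\times m$ initiator $\bP_1$. Liao, Xia, Niu, and Xiao \cite{liao} studied the scaling $\bP_1=p\one\one^\T+\X/\sqrt N$. They showed that the centered adjacency is then a matrix of rank $O(\log N)$, linear in $\X$, plus noise of comparable spectral norm. From this they derived a denoise-and-solve estimator of $\X$, whose accelerated version has a stated cost linear in $N$.

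They identify two obstacles to using Kronecker models in graph classification: inference must be fast, and the matching between vertices and labels is unknown. Their solver deals with the second obstacle by supposing that few vertices are misplaced, and its accuracy in their experiments declines as more vertices are shuffled. This leaves a basic question. \emph{How much time does Kronecker inference take when the vertex matching is entirely unknown?} The adjacency has $N^2$ entries, so a fast algorithm sees only a small part of it, but it may choose that part adaptively.

\subsection{Our Approach and Contribution}

We answer this question at the level of exponents, for every initiator size.
\begin{enumerate}
\item In Theorem~\ref{thm:main} we prove that distinguishing $\X$ from $\X'$ takes time $N^{2-1/\tau+o(1)}$, for an explicit integer $\tau=\tau(\X,\X')$ defined by trees. Corollary~\ref{cor:task} extends this to the estimation of any continuous feature of $\X$. The upper bound is attained by the nonadaptive Algorithm~\ref{alg:tree}, so adaptivity never improves the exponent.
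\item In Proposition~\ref{prop:values} we show that every positive integer occurs as $\tau$. The remaining case $\tau=\infty$, in which no subquadratic algorithm exists, occurs exactly when neither the trace nor the Weisfeiler--Leman test separates $\X$ from $\X'$.
\item In Theorem~\ref{thm:tradeoff} we find the optimal tradeoff between time and accuracy for generic initiators. In particular, near-linear-time inference is possible for $m=2$ and impossible for $m\ge3$.
\end{enumerate}

The main work is in the lower bound. Both hypotheses may be far from the Erd\H{o}s--R\'enyi graph, so they cannot be compared through a common null model. We instead join the two initiators into one larger model, in which vertices can pass from one hypothesis to the other without changing any low-order tree density. We then expand the effect of this passage on an arbitrary decision tree, and control the surviving terms with a Fourier estimate.

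\subsection{Related Work}

\paragraph{Inference of Kronecker graphs.}
The standard fitting methods are KronFit \cite{leskovec}, which samples vertex matchings, and the method of moments \cite{gleich}. Moment methods use the factorization of subgraph densities over the $K$ digits, see also \cite{benson}. Our upper bound combines this idea with the linearization in \cite[Proposition~1]{liao} and with an unbalanced sampling of vertices. We know of no earlier lower bound on the time needed to infer an initiator.

\paragraph{Inference from edge queries.}
Query bounds for planted cliques and dense subgraphs are proved in \cite{racz,hmp}. For nonadaptive queries, see also \cite{mardia} on low-degree tests and \cite{huleihel}, where vertex covers of the planted graph play a role. He \cite{he} uses a hidden partition to prove an adaptive $\Omega(\varepsilon^{-3})$ bound for estimating the maximum cut. These works concern the detection of a hidden structure in an unstructured graph. The comparison of two planted models has been studied for low-degree polynomials of the full matrix \cite{rush,skeja}. The general reduction from adaptive to nonadaptive graph testers \cite{goldreich} loses a square, so it cannot give a superlinear bound here.

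\paragraph{Trees and the Weisfeiler--Leman test.}
Tree densities characterize color refinement, that is, the one-dimensional Weisfeiler--Leman test \cite{dvorak,dell,grebik}. This test also describes the expressive power of message-passing graph neural networks \cite{xu,morris}. Dan \cite{dan} shows that tests built from finitely many tree counts cannot detect a degree-preserving planted partition. Our lower bound places no restriction on the form of the test, and the limitation to trees is a consequence of the running time.

\paragraph{Fourier growth of decision trees.}
Combining an interpolation with Fourier bounds is an idea from quantum--classical separations \cite{raztal,bansal}. In particular, Bansal and Sinha \cite{bansal} obtain the exponents $1-1/k$ for the $k$-Forrelation problem in this way. Fourier bounds for decision trees were proved by Tal \cite{tal} and by Sherstov, Storozhenko, and Wu \cite{ssw}, and a martingale approach appears in \cite{gtw}. Lemma~\ref{lem:fourier} is a variant, proved along these lines, in which the sum runs over a prescribed family and each derivative is evaluated at its own point.

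\subsection{Notations and Organization of the Paper}

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$ and $\one$ for an all-ones vector. The norm $\|\cdot\|_2$ is Euclidean or spectral, and $\|\cdot\|_{\max}$ is the largest absolute entry. For $m\times m$ matrices, $d(\X,\X')$ is the minimum of $\|\bPi\X\bPi^\T-\X'\|_{\max}$ over permutation matrices $\bPi$. The \emph{matching number} $\nu(T)$ of a tree is the largest number of pairwise disjoint edges in $T$. By K\H{o}nig's theorem it equals the size of a smallest vertex cover. All statements are for $N$ large. Constants $c,C>0$ may change from line to line, and do not depend on $N$, on the query budget, or on the algorithm. The symbol $\tilde O$ hides powers of $\log N$, and $\Gamma_N$ stands for a factor $\exp(C\sqrt{\log N})=N^{o(1)}$. \emph{Subquadratic} means $O(N^{2-\epsilon})$ for some fixed $\epsilon>0$.

\medskip
Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the results, Section~\ref{sec:disc} discusses their consequences, and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

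\section{System Model and Preliminaries}\label{sec:model}

\begin{Definition}[Unlabeled random Kronecker graph]\label{def:model}
Let $m\ge2$, $N=m^K$, and $\bP_1\in(0,1)^{m\times m}$. Let $\pi=(\pi_1,\ldots,\pi_K)\colon[N]\to[m]^K$ be a hidden, uniformly random bijection. Given $\pi$, the entries of $\A\in\{0,1\}^{N\times N}$ are independent, with
\[
\PP(A_{ij}=1\mid\pi)=\prod_{k=1}^K\bP_1[\pi_k(i),\pi_k(j)].
\]
\end{Definition}

As in \cite{liao}, the graph is directed and may have self-loops. We work in the regime of \cite[Theorem~1 and Proposition~2]{liao}.

\begin{Assumption}[Dense signal-plus-noise regime]\label{ass}
The size $m$, the density $\bar p\in(0,1)$, and the matrix $\X\in\RR^{m\times m}$ are fixed as $K\to\infty$. The matrix $\X$ is \emph{centered}, meaning $\one^\T\X\one=0$, and
\[
\bP_1=p\one\one^\T+\X/\sqrt N,\qquad p=\bar p^{1/K}.
\]
\end{Assumption}

Assumption~\ref{ass} is in force throughout, and $\PP_\X$ denotes the resulting law. We take $\bar p$ as known, which only strengthens the lower bounds. Remark~\ref{rem:p} shows that the upper bounds do not need it.

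\begin{Definition}[Query algorithm]
For $1\le q\le N^2$, a \emph{$q$-query algorithm} reads at most $q$ entries of $\A$. It may be randomized, may choose each entry in light of the previous answers, and has unlimited computing power. We always write $\eta=q/N^2$.
\end{Definition}

An algorithm that runs in time $q$ is a $q$-query algorithm. Our upper bounds count both queries and arithmetic operations. Since an algorithm can shuffle the vertices itself, a uniform $\pi$ is equivalent to a worst-case $\pi$.

\begin{Definition}[Tree densities and separation order]\label{def:tau}
An \emph{oriented tree} $T$ is a finite tree with a direction on each edge. Its density in $\X$ is
\[
t(T,\X)=m^{-|V(T)|}\sum_{\sigma\colon V(T)\to[m]}\ \prod_{(a,b)\in E(T)}\X[\sigma(a),\sigma(b)].
\]
The \emph{separation order} $\tau(\X,\X')$ equals $1$ if $\tr\X\ne\tr\X'$. Otherwise,
\[
\tau(\X,\X')=\min\{\nu(T): t(T,\X)\ne t(T,\X')\},\qquad \min\emptyset=\infty.
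\]
\end{Definition}

The same formula defines $t(F,\X)$ for forests. Trees with $\nu=1$ are stars, and their densities are the joint moments of the row and column means of $\X$. The smallest tree with $\nu=2$ is the path with three edges.

\section{Main Results}\label{sec:main}

We state the general result in Section~\ref{sub:exp}, give the algorithm in Section~\ref{sub:alg}, and treat generic initiators in Section~\ref{sub:trade}.

\subsection{Time exponents of Kronecker inference}\label{sub:exp}

Our main theorem is proved in Appendix~\ref{pf:main}.

\begin{Theorem}[Time needed to distinguish two initiators]\label{thm:main}
Let $\X,\X'\in\RR^{m\times m}$ be centered, and let $\tau=\tau(\X,\X')$.
\begin{itemize}
\item[(i)] For every integer $1\le r\le\tau$ there is a constant $C$ such that every $q$-query algorithm satisfies
\begin{equation}\label{eq:main}
\big|\PP_\X(\mathrm{accept})-\PP_{\X'}(\mathrm{accept})\big|\le e^{C\sqrt{\log N}}\big(\sqrt{N\eta^{r}}+\sqrt\eta\big).
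\end{equation}
\item[(ii)] If $\tau<\infty$, a nonadaptive test distinguishes $\PP_\X$ from $\PP_{\X'}$ with error probability $o(1)$ in time $\tilde O(N^{2-1/\tau})$.
\end{itemize}
Hence the optimal running time is $N^{2-1/\tau+o(1)}$ when $\tau<\infty$. When $\tau=\infty$, the left side of \eqref{eq:main} tends to zero for every subquadratic algorithm.
\end{Theorem}

The exponent has a simple explanation. One entry of $\A$ has squared signal-to-noise ratio about $1/N$, so one copy of a tree with $k$ edges has about $N^{-k}$. A set of $q$ entries contains $O(q^{\nu}N^{k+1-2\nu})$ copies of the tree, an elementary case of the extremal counts in \cite{jor}. The product of these two quantities is $N\eta^\nu$, which reaches one at $q=N^{2-1/\nu}$. The content of Item~(i) is that no adaptive strategy improves on this count.

The theorem determines the exponent of other inference tasks as well. Classification is the case of a finite $\cX$ in the next statement, which is proved in Appendix~\ref{pf:task}.

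\begin{Corollary}[Time needed to estimate a feature]\label{cor:task}
Let $\cX$ be a compact set of centered matrices, and let $\Psi$ be a continuous nonconstant map from $\cX$ to a metric space. Put
\[
\tau_\Psi=\sup\{\tau(\X,\X'):\X,\X'\in\cX,\ \Psi(\X)\ne\Psi(\X')\}.
\]
If $\tau_\Psi<\infty$, then $\Psi(\X)$ can be estimated to any fixed accuracy in time $\tilde O(N^{2-1/\tau_\Psi})$, with success probability $1-o(1)$ uniformly on $\cX$. Conversely, for every integer $1\le r\le\tau_\Psi$ there is a fixed accuracy for which success probability $2/3$ on all of $\cX$ requires $N^{2-1/r-o(1)}$ queries.
\end{Corollary}

To describe the case $\tau=\infty$, run color refinement on the $2m$ states of the block-diagonal matrix $\X\oplus\X'$. That is, start from a single class, and repeatedly separate states whose total weights to some class, or from some class, differ. We call $\X$ and $\X'$ \emph{Weisfeiler--Leman equivalent} if every final class contains equally many states of $\X$ and of $\X'$. The following result is proved in Appendix~\ref{pf:values}. Its second item is a weighted, directed form of the characterization in \cite{dvorak,dell}.

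\begin{Proposition}[Possible separation orders]\label{prop:values}
\leavevmode
\begin{itemize}
\item[(i)] For every integer $\tau\ge2$, some pair of centered matrices of size $m=4^{\tau-1}$ has separation order $\tau$.
\item[(ii)] $\tau(\X,\X')=\infty$ if and only if $\tr\X=\tr\X'$ and $\X,\X'$ are Weisfeiler--Leman equivalent.
\end{itemize}
\end{Proposition}

Thus two Kronecker models with equal traces can be distinguished in subquadratic time if and only if color refinement distinguishes their initiators.

\subsection{Kronecker inference via subsampled tree counts}\label{sub:alg}

Algorithm~\ref{alg:tree} estimates one tree density. It assigns a small set of vertices to each node in a vertex cover of the tree, and a large set to each remaining node. Every edge of the tree then corresponds to a submatrix of $\A$ with $O(q)$ entries. The algorithm uses the normalized entries
\[
Y_{ij}=p\sqrt N\,(A_{ij}/\bar p-1),
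\]
and its last step undoes the $K$-fold Kronecker power. We write $(z)_j=z(z-1)\cdots(z-j+1)$.

\begin{algorithm}[htb]
\caption{Estimation of a tree density from $O(q)$ entries}\label{alg:tree}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Access to $\A$, an oriented tree $T$ with $v\ge2$ nodes, and a budget $N\le q\le N^2$.
\STATE {\bfseries Output:} An estimate $\hat t$ of $t(T,\X)$.
\STATE Fix a minimum vertex cover of $T$. Set $n_a=\lceil\eta N/(2v)\rceil$ for nodes $a$ in the cover, and $n_a=\lceil N/(2v)\rceil$ for the others.
\STATE Shuffle $[N]$ and cut from it disjoint sets $V_a$ of sizes $n_a$.
\STATE For each nonempty $F\subseteq E(T)$, compute by summing from the leaves inwards
\[
\hat M_F=\avg_{\iota\in\prod_aV_a}\ \prod_{(a,b)\in F}Y_{\iota(a)\iota(b)}.
\]
\STATE {\bfseries return} $\hat t=\sum_{\mathcal P}(1/K)_{|\mathcal P|}\prod_{F\in\mathcal P}\hat M_F$, summed over the set partitions $\mathcal P$ of $E(T)$.
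\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Appendix~\ref{pf:alg}.

\begin{Proposition}[Accuracy of Algorithm~\ref{alg:tree}]\label{prop:alg}
Fix $T$, let $\nu=\nu(T)$, and let $q\ge N^{2-1/\nu}$. Algorithm~\ref{alg:tree} reads $O(q)$ entries and runs in time $\tilde O(q)$. With probability $1-o(1)$,
\[
|\hat t-t(T,\X)|=\tilde O\big((N\eta^\nu)^{-1/2}\big).
\]
Moreover, $\frac{m}{KN}\sum_iY_{ii}$ estimates $\tr\X$ with mean squared error $O(K^{-2})$. Both bounds are uniform over bounded sets of $\X$.
\end{Proposition}

\subsection{Optimal tradeoff between time and accuracy}\label{sub:trade}

Suppose that the row means $\rho_u=\frac1m\sum_vX_{uv}$ are distinct, as they are for generic $\X$. Then two kinds of trees determine $\X$. Let $S_a$ be the star with $a$ outgoing edges. Let $D_{a,b}$ be a directed edge with $a$ further outgoing leaves at its tail and $b$ at its head. With the Vandermonde matrix $\V=[\rho_u^a]_{0\le a<m,\,u\in[m]}$, we have
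\begin{equation}\label{eq:solve}
t(S_a,\X)=\frac1m\sum_u\rho_u^a\quad(1\le a\le m),\qquad
\big[t(D_{a,b},\X)\big]_{0\le a,b<m}=\frac1{m^2}\V\X\V^\T.
\end{equation}
Newton's identities give the $\rho_u$ from the first equations, and the second then gives $\X$. All these trees have $\nu\le2$.

This estimator is optimal at every budget, up to a factor $N^{o(1)}$. For a class $\cX$, let $\varepsilon_N(q)$ be the infimum of those $\varepsilon$ for which some $q$-query estimator satisfies $\PP_\X(d(\hat\X,\X)\le\varepsilon)\ge2/3$ for all $\X\in\cX$. The next theorem is proved in Appendix~\ref{pf:trade}.

\begin{Theorem}[Time--accuracy tradeoff]\label{thm:tradeoff}
Let $\X_0$ be centered with distinct row means, and let $\cX$ be a sufficiently small fixed closed ball of centered matrices around $\X_0$.
\begin{itemize}
\item[(i)] For all $1\le q\le N^2$,
\[
e^{-C\sqrt{\log N}}\min\{1,N^{3/2}/q\}\ \le\ \varepsilon_N(q)\ \le\ (\log N)^C\min\{1,N^{3/2}/q\},
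\]
and the upper bound is attained in time $\tilde O(q)$.
\item[(ii)] If $m\ge3$, there is $c>0$ such that, for each fixed $\epsilon>0$, $\varepsilon_N(q)\ge c$ whenever $q\le N^{3/2-\epsilon}$.
\item[(iii)] If $m=2$, any fixed accuracy is attained in time $\tilde O(N)$. This holds on every compact class of centered matrices.
\end{itemize}
\end{Theorem}

\section{Discussions}\label{sec:disc}

\begin{Remark}[The cost of the unknown matching]
If $\pi$ is known, average $Y_{ij}$ over $q$ random pairs with $\pi_1(i)=u$ and $\pi_1(j)=v$. The mean is exactly $X_{uv}$ and the variance is $O(N/q)$. Known labels thus give error $O(\sqrt{N/q})$, against $N^{3/2+o(1)}/q$ without them. For $q\ge N^{3/2}$, the two exponents meet only at $q=N^2$. Some prior knowledge of the matching, such as the sparse permutation assumed in \cite{liao}, is therefore necessary for linear-time inference when $m\ge3$. The case $m=2$ is an exception because its one parameter not determined by stars can be read from the self-loops.
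\end{Remark}

\begin{Remark}[Spectral methods]\label{rem:svd}
For $m\ge3$, let $\bDelta$ have entries $1$ at $(1,2),(2,3),(3,1)$, entries $-1$ at the transposed positions, and zeros elsewhere. Its row sums, column sums, and trace vanish, so $\tau(\lambda\bDelta,\mathbf 0)=\infty$ for every $\lambda>0$. No subquadratic algorithm distinguishes $\X=\lambda\bDelta$ from the Erd\H{o}s--R\'enyi graph.
Yet the signal can be far above the spectral threshold. Applying $\bP_1^{\otimes K}-\bar p\one\one^\T$ to vectors $\mathbf g\otimes\one\otimes\cdots\otimes\one$ with $\mathbf g\perp\one$ shows that its norm is at least $\lambda\bar p\sqrt N\|\bDelta\|_2/m$. With high probability the noise has norm at most an absolute constant times $\sqrt N$. Hence no subquadratic algorithm approximates $\|\A-\bar p\one\one^\T\|_2$ within a fixed factor for all initiators. This limits any acceleration of SVD-based denoising on unlabeled dense graphs.
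\end{Remark}

\begin{Remark}[Unknown density]\label{rem:p}
Since $\X$ is centered, the average of $q$ random entries has mean $\bar p$ and variance $O(1/q)$. Using it in place of $\bar p$ turns $Y_{ij}$ into $aY_{ij}+b$, where $a=1+\tilde O(q^{-1/2})$ and $b=\tilde O((N\eta)^{-1/2})$ with probability $1-o(1)$. Then $\hat M_F$ becomes $\sum_{H\subseteq F}a^{|H|}b^{|F\setminus H|}\hat M_H$, with $\hat M_\emptyset=1$. This change is within the error allowed in Proposition~\ref{prop:alg}. The trace estimate remains consistent for a suitable $q=\tilde O(N)$.
\end{Remark}

\begin{Remark}[Stochastic block models]
Consider the directed block model with independent uniform classes $y_i\in[m]$ and edge probabilities $\bar p+\X[y_i,y_j]/\sqrt N$. Theorem~\ref{thm:main} holds for it too when $\tr\X=\tr\X'$. The proofs are the same with a single digit: in Appendix~\ref{pf:main} take blocks of one vertex, and in Algorithm~\ref{alg:tree} take $K=1$ and $p=\bar p$.
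\end{Remark}

\section{Conclusion}\label{sec:con}

We have determined the time exponents of inference in dense unlabeled Kronecker graphs. They form the sequence $2-1/\tau$, they are governed by matching numbers of trees, and they are attained by nonadaptive sampling. A generic initiator of size at least three has exponent $3/2$.

The upper and lower bounds still differ by a factor $\exp(O(\sqrt{\log N}))$. When $\tau=\infty$, we do not decide whether the whole matrix suffices to distinguish the two models. Our lower bounds concern access to entries of a dense adjacency. Sparse graphs given by adjacency lists, or graphs supplied with their degrees, may have different exponents.

\begin{thebibliography}{99}\small
\bibitem{bansal} N.~Bansal and M.~Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. \emph{STOC}, 2021. arXiv:2008.07003.
\bibitem{benson} A.~R.~Benson, C.~Riquelme, and S.~Schmit. Learning multifractal structure in large networks. arXiv:1402.6787, 2014.
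\bibitem{dan} S.~Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.
\bibitem{dell} H.~Dell, M.~Grohe, and G.~Rattan. Lov\'asz meets Weisfeiler and Leman. \emph{ICALP}, 2018.
\bibitem{dvorak} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory} 64, 2010.
\bibitem{gtw} U.~Girish, A.~Tal, and K.~Wu. Fourier growth of parity decision trees. \emph{CCC}, 2021.
\bibitem{gleich} D.~F.~Gleich and A.~B.~Owen. Moment-based estimation of stochastic Kronecker graph parameters. \emph{Internet Math.} 8:232--256, 2012.
\bibitem{goldreich} O.~Goldreich and L.~Trevisan. Three theorems regarding testing graph properties. \emph{Random Structures Algorithms} 23, 2003.
\bibitem{grebik} J.~Greb\'ik and I.~Rocha. Fractional isomorphism of graphons. \emph{Combinatorica} 42:365--404, 2022.
\bibitem{he} S.~He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
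\bibitem{huleihel} W.~Huleihel. Fundamental limits of query-based subgraph detection. arXiv:2607.17118, 2026.
\bibitem{hmp} W.~Huleihel, A.~Mazumdar, and S.~Pal. Random subgraph detection using queries. arXiv:2110.00744, 2021.
\bibitem{jor} S.~Janson, K.~Oleszkiewicz, and A.~Ruci\'nski. Upper tails for subgraph counts in random graphs. \emph{Israel J. Math.} 142, 2004.
\bibitem{leskovec} J.~Leskovec, D.~Chakrabarti, J.~Kleinberg, C.~Faloutsos, and Z.~Ghahramani. Kronecker graphs: an approach to modeling networks. \emph{J. Mach. Learn. Res.} 11:985--1042, 2010.
\bibitem{liao} Z.~Liao, Y.~Xia, C.~Niu, and Y.~Xiao. Analysis and approximate inference of large random Kronecker graphs. arXiv:2306.08489, 2023.
\bibitem{mardia} J.~Mardia, K.~A.~Verchand, and A.~S.~Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. \emph{COLT}, 2024.
\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L.~Hamilton, J.~E.~Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
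\bibitem{racz} M.~Z.~R\'acz and B.~Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050, 2019.
\bibitem{raztal} R.~Raz and A.~Tal. Oracle separation of BQP and PH. \emph{STOC}, 2019.
\bibitem{rush} C.~Rush, F.~Skerman, A.~S.~Wein, and D.~Yang. Is it easier to count communities than find them? arXiv:2212.10872, 2022.
\bibitem{ssw} A.~A.~Sherstov, A.~A.~Storozhenko, and P.~Wu. An optimal separation of randomized and quantum query complexity. \emph{STOC}, 2021.
\bibitem{skeja} A.~Skeja, D.~Guti\'errez Espinoza, F.~Skerman, and A.~S.~Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266, 2026.
\bibitem{tal} A.~Tal. Towards optimal separations between quantum and randomized query complexities. \emph{FOCS}, 2020.
\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

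\clearpage
\appendix

\noindent Appendix~\ref{app:lemmas} proves two lemmas, one on decision trees and one on tree densities. Appendix~\ref{app:proofs} uses them to prove a comparison result for a single digit, and then the results of Section~\ref{sec:main}.

\section{Useful Lemmas}\label{app:lemmas}

Let $\cE$ be an index set with $|\cE|\le N^2$. Let $f\colon\{0,1\}^{\cE}\to\{0,1\}$ be computed by a decision tree of depth at most $q$, and let $\phi$ be its multilinear extension to $\RR^{\cE}$. For $\bb\in[0,1]^{\cE}$, the value $\phi(\bb)$ is the acceptance probability on independent $\mathrm{Bern}(b_e)$ inputs. Write $\partial_F=\prod_{e\in F}\partial_e$. By multilinearity,
\begin{equation}\label{eq:shift}
\partial_F\phi(\bb+\bdelta)=\prod_{e\notin F}(1+\delta_e\partial_e)\,\partial_F\phi(\bb).
\end{equation}

\begin{Lemma}[Derivatives of a decision tree at nearby points]\label{lem:fourier}
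Fix $k\ge1$ and $c,D>0$. Let $\cF$ be a family of $k$-subsets of $\cE$ such that any set of at most $q$ indices contains at most $\Lambda$ members of $\cF$. Then, for every $\bb\in[c,1-c]^{\cE}$,
\[
\sum_{F\in\cF}\ \sup_{\|\bdelta\|_2\le D}|\partial_F\phi(\bb+\bdelta)|\le\Gamma_N\sqrt\Lambda,
\]
where the constant in $\Gamma_N$ depends only on $k,c,D$.
\end{Lemma}

\begin{proof}
We may assume $\Lambda\le N^{2k}$. Let $A_e\sim\mathrm{Bern}(b_e)$ be independent, and put $\xi_e=(A_e-b_e)/(b_e(1-b_e))$ and $\xi_F=\prod_{e\in F}\xi_e$. Then $\EE\xi_e=0$, $|\xi_e|\le1/c$, and $\partial_F\phi(\bb)=\EE[f\xi_F]$.

\emph{Step 1: the case $\bdelta=\mathbf 0$.}
We may assume $q\le|\cE|$, and pad the tree so that it queries exactly $q$ distinct indices $e_1,\ldots,e_q$. Put $Q_t=\{e_1,\ldots,e_t\}$, and let $\epsilon_F\in\{\pm1\}$ be the sign of $\partial_F\phi(\bb)$. For $S\subseteq\cE$ with $|S|\le k$, define
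\[
Z_t(S)=\sum_{F\in\cF:\ S\subseteq F,\ F\setminus S\subseteq Q_t}\epsilon_F\,\xi_{F\setminus S},
\]
and let $n_t(S)$ be the number of terms in this sum. Given the answers, the unqueried coordinates keep their product law. Hence
\begin{equation}\label{eq:Z}
\sum_{F\in\cF}|\partial_F\phi(\bb)|=\EE[fZ_q(\emptyset)]\le\EE|Z_q(\emptyset)|.
\end{equation}
For $|S|<k$ we have $Z_0(S)=n_0(S)=0$, and
\begin{align*}
Z_t(S)-Z_{t-1}(S)&=1_{e_t\notin S}\,Z_{t-1}(S\cup\{e_t\})\,\xi_{e_t},\\
n_t(S)-n_{t-1}(S)&=1_{e_t\notin S}\,n_{t-1}(S\cup\{e_t\}).
\end{align*}
Put $V_t(S)=\sum_{s\le t}1_{e_s\notin S}Z_{s-1}(S\cup\{e_s\})^2$. By Hoeffding's lemma, $\exp(\lambda Z_t(S)-\lambda^2V_t(S)/(2c^2))$ is a supermartingale for each real $\lambda$. Therefore, for all $L,v>0$,
\[
\PP\big(Z_t(S)^2>Lv,\ V_t(S)\le v\big)\le2e^{-c^2L/2}.
\]
Take $L=C\log N$, and apply this to all $S$ with $|S|<k$, all $t\le q$, and all $v=L^{k-|S|-1}n$ with $n\in[N^{2k}]$. For $C$ large, with probability at least $1-N^{-2k}$ none of these events occurs. In that case we claim that
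\[
Z_t(S)^2\le L^{k-|S|}n_t(S)\qquad\text{for all }t\text{ and }S.
\]
This is clear for $|S|=k$. If it holds for sets of size $|S|+1$, the recursion for $n_t$ gives $V_t(S)\le L^{k-|S|-1}n_t(S)$. The claim for $S$ follows by taking $n=n_t(S)$, the case $n_t(S)=0$ being trivial.

We always have $n_q(\emptyset)\le\Lambda$ and $|Z_q(\emptyset)|\le c^{-k}\Lambda$. So \eqref{eq:Z} is at most $C(\log N)^{k/2}\sqrt\Lambda$.

\emph{Step 2: separating the shifts from the derivatives.}
Let $\bdelta^F$ attain the supremum for $F$. Let $R\subseteq\cE$ contain each index independently with probability $1/2$, and put $L_F=\prod_{e\in R}(1+2\delta^F_e\xi_e)$. Averaging over $R$ gives
\[
\EE_R\big[2^k1_{F\cap R=\emptyset}L_F\big]=\prod_{e\notin F}(1+\delta_e^F\xi_e).
\]
Together with \eqref{eq:shift}, this yields
\[
\partial_F\phi(\bb+\bdelta^F)=2^k\,\EE\Big[1_{F\cap R=\emptyset}\,L_F\,\EE\big[f\xi_F\mid R,(A_e)_{e\in R}\big]\Big].
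\]
Once $R$ and its coordinates are fixed, $f$ is a decision tree of depth at most $q$ in the other coordinates. By Step~1, the sum in the lemma is at most $C(\log N)^{k/2}\sqrt\Lambda\ \EE\max_F|L_F|$.

The inequality $|1+z|\le e^{z+z^2/2}$ and Hoeffding's lemma give $\EE|L_F|^s\le\exp(2(s+s^2)D^2/c^2)$ for $s\ge1$. As $|\cF|\le N^{2k}$, it follows that
\[
\EE\max_F|L_F|\le N^{2k/s}\exp\big(2(1+s)D^2/c^2\big).
\]
The choice $s=\sqrt{\log N}$ completes the proof.
\end{proof}

The second lemma joins two initiators into one. Its proof uses the Gram matrix construction familiar from truncated moment problems.

\begin{Lemma}[Gluing two initiators]\label{lem:glue}
Let $r\ge2$, and suppose that $t(T,\X)=t(T,\X')$ whenever $\nu(T)<r$. There are $m\times m$ matrices $\W^{\alpha\beta}$, $\alpha,\beta\in\{0,1\}$, with $\W^{00}=\X$ and $\W^{11}=\X'$, such that
\begin{equation}\label{eq:mixed}
m^{-|V(T)|}\sum_{\sigma\colon V(T)\to[m]}\ \prod_{(a,b)\in E(T)}\W^{\chi(a)\chi(b)}[\sigma(a),\sigma(b)]=t(T,\X)
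\end{equation}
for every oriented tree $T$ with $\nu(T)<r$ and every choice of sides $\chi\colon V(T)\to\{0,1\}$.
\end{Lemma}

\begin{proof}
Put $\M_0=\X/m$ and $\M_1=\X'/m$. For a rooted oriented tree $S$ and $\alpha\in\{0,1\}$, define $\ff_S^\alpha\in\RR^m$ recursively. It is the entrywise product, over the subtrees $S'$ rooted at the children of the root, of $\M_\alpha\ff_{S'}^\alpha$ if the edge points to the child, and of $\M_\alpha^\T\ff_{S'}^\alpha$ otherwise. The empty product is $\one$. The entries of $\ff_S^0$ average to $t(S,\X)$, and those of $\ff_S^1$ to $t(S,\X')$.

\emph{Small trees.}
Let $h(S)=\nu(S)+\nu(S-\mathrm{root})+1$, so that $h(S)\in\{2\nu(S),2\nu(S)+1\}$. Call $S$ \emph{small} if $h(S)\le r-1$. A subtree rooted at a child has no larger value of $h$, so such subtrees of a small tree are small. If $T$ is obtained by joining the roots of $S$ and $S'$ by an edge, then considering whether a matching uses that edge gives
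\begin{equation}\label{eq:join}
\nu(T)=\lfloor(h(S)+h(S'))/2\rfloor.
\end{equation}
Identifying the two roots instead gives a tree with matching number at most $\nu(S)+\nu(S')$. When $S$ and $S'$ are small, both trees have matching number below $r$. The hypothesis then gives
\begin{equation}\label{eq:gram}
(\ff_S^0)^\T\ff_{S'}^0=(\ff_S^1)^\T\ff_{S'}^1,\qquad
(\ff_S^0)^\T\M_0\ff_{S'}^0=(\ff_S^1)^\T\M_1\ff_{S'}^1.
\end{equation}

\emph{Construction.}
Let $\bPi_\alpha$ be the orthogonal projection onto the span of $\{\ff_S^\alpha:S\text{ small}\}$. By the first identity in \eqref{eq:gram}, there is a partial isometry $\J$ with $\J^\T\J=\bPi_1$, $\J\J^\T=\bPi_0$, and $\J\ff_S^1=\ff_S^0$ for all small $S$. The second identity says that $\J^\T\M_0\J=\bPi_1\M_1\bPi_1$. Set $\M_{\alpha\alpha}=\M_\alpha$,
\[
\M_{01}=\M_0\J+\J\M_1(\I-\bPi_1),\qquad
\M_{10}=\M_1\J^\T+\J^\T\M_0(\I-\bPi_0),
\]
and $\W^{\alpha\beta}=m\M_{\alpha\beta}$. For small $S$ we have $\M_{01}\ff_S^1=\M_0\ff_S^0$ and
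\[
\M_{01}^\T\ff_S^0=\J^\T\M_0^\T\J\ff_S^1+(\I-\bPi_1)\M_1^\T\ff_S^1=\M_1^\T\ff_S^1.
\]
By symmetry, for all $\alpha,\beta$ and all small $S$,
\begin{equation}\label{eq:msg}
\M_{\alpha\beta}\ff_S^\beta=\M_\alpha\ff_S^\alpha,\qquad
\M_{\beta\alpha}^\T\ff_S^\beta=\M_\alpha^\T\ff_S^\alpha.
\end{equation}

\emph{Verification.}
Let $\nu(T)<r$. Deleting an edge leaves two trees $S,S'$ rooted at its ends. By \eqref{eq:join}, $h(S)+h(S')\le2r-1$, so at least one is small. Assign the edge to the root of a small one. There are fewer edges than nodes, so some node $o$ is assigned no edge. Root $T$ at $o$. Then the subtrees rooted at the children of $o$ are small, and hence so are those rooted at all other descendants. Evaluate the left side of \eqref{eq:mixed} from the leaves upwards. By \eqref{eq:msg} and induction, the vector obtained at a node $a$ with subtree $S$ is $\ff_S^{\chi(a)}$. At $o$ its entries average to $t(T,\X)$ or to $t(T,\X')$, and these are equal.
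\end{proof}

\section{Mathematical Proofs}\label{app:proofs}

\subsection{A comparison result for a single digit}\label{pf:layer}

Fix integers $\ell\ge1$ and $r\ge2$, a finite set $\Omega$, a matrix $\W\in\RR^{\Omega\times\Omega}$, and two probability laws $\mu_0,\mu_1$ on $\Omega^\ell$. A \emph{block} $u$ is an ordered set of $\ell$ vertices. Its label $x_u\in\Omega^\ell$ gives a state $y_i\in\Omega$ to each of its vertices.

Given disjoint blocks, we regard an ordered pair $e=(i,j)$ of vertices as an edge between their blocks. It is a loop if the two blocks coincide. A set $H$ of pairs is thus a multigraph on blocks, and all graph terms below refer to this multigraph. Loops and pairs of parallel edges, in either direction, count as cycles. Call $H$ \emph{harmless} if it is a single loop, or a tree with $\nu(H)<r$, possibly without edges. We will use the following condition.
\begin{itemize}
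\item[$(*)$] For every harmless $H$ on any collection of blocks with independent labels, the expectation $\EE\prod_{(i,j)\in H}\W[y_i,y_j]$ does not depend on which blocks use $\mu_0$ and which use $\mu_1$.
\end{itemize}

Now partition $[N]$ into blocks and let $\cE=[N]^2$. Take $\bb\in[2c,1-2c]^{\cE}$ and weights $|w_e|\le1$. For a labeling $x=(x_u)$, put
\[
\theta_e(x)=w_e\W[y_i,y_j]/\sqrt N,\qquad e=(i,j).
\]
Let $\phi$ be the multilinear extension of a decision tree of depth at most $q$. For a fixed constant $D$, define
\[
R_x(H)=N^{-|H|/2}\sup_{\|\bdelta\|_2\le D}|\partial_H\phi(\bb+\btheta(x)+\bdelta)|.
\]
For each fixed $k$ and every $x$, the sum of $R_x(H)$ over sets $H$ of $k$ edges satisfies
\begin{equation}\label{eq:three}
\sum_HR_x(H)\le\Gamma_N\times
\begin{cases}
\sqrt{N\eta^r}&\text{over trees with }\nu(H)\ge r,\\
\sqrt\eta&\text{over connected }H\text{ containing a cycle, if }k\ge2,\\
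1&\text{over single loops.}
\end{cases}
\end{equation}
This follows from Lemma~\ref{lem:fourier} at the point $\bb+\btheta(x)$, by counting the members of each family inside a set of $q$ edges. A bounded set of blocks supports only $O(1)$ edge sets. In the first family, choosing $r$ disjoint edges and the other $k+1-2r$ blocks gives $\Lambda=O(q^rN^{k+1-2r})=O(N^{k+1}\eta^r)$. A member of the second family has at most $k$ blocks. Choosing one edge, not a loop if possible, and at most $k-2$ further blocks gives $\Lambda=O(qN^{k-2})=O(N^k\eta)$. The third family has $\ell N$ members.

\begin{Proposition}[Changing one digit]\label{prop:layer}
Assume $(*)$. For $s\in[0,1]$, let $G(s)=\EE\,\phi(\bb+\btheta(x))$, where the labels are independent with law $\mu_s=(1-s)\mu_0+s\mu_1$. Then
\[
|G(1)-G(0)|\le\Gamma_N\big(\sqrt{N\eta^r}+\sqrt\eta\big),
\]
uniformly over the partition, $\bb$, the weights, and the decision tree.
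\end{Proposition}

\begin{proof}
Fix $s$. Let $\EE^o$ denote integration of the label of block $o$ against the signed measure $\mu_1-\mu_0$, and of all other labels against $\mu_s$. By \eqref{eq:shift},
\begin{equation}\label{eq:der}
G'(s)=\sum_o\EE^o\prod_{e\in\cE}(1+\theta_e\partial_e)\,\phi(\bb).
\end{equation}
For each root $o$ we expand the product by a branching procedure. Most branches will integrate to zero, and the rest will be bounded by \eqref{eq:three}.

\emph{The expansion.}
A branch keeps a list $U$ of \emph{active} blocks and a set $H$ of \emph{marked} edges. Some active blocks are \emph{saturated}. Initially $U=(o)$, $H=\emptyset$, no block is saturated, and no edge is processed.

At each step, let $u$ be the most recently activated block that still has an unprocessed edge. Let $e$ be its first such edge in a fixed order, and let $v$ be the other end of $e$. If $v\notin U$, put
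\[
\bar\theta_e=\EE_{x_v\sim\mu_s}\theta_e,\qquad\theta_e^\circ=\theta_e-\bar\theta_e.
\]
Thus $\bar\theta_e$ depends only on $x_u$, and $\theta_e^\circ$ has mean zero in $x_v$. We \emph{process $e$ from $u$} by writing
\[
1+\theta_e\partial_e=
\begin{cases}
[1]+[\theta_e\partial_e]&\text{if }v\in U,\\
[1]+[\bar\theta_e\partial_e]+[\theta_e^\circ\partial_e]&\text{if }v\notin U\text{ and }u\text{ is not saturated},\\
[1+\bar\theta_e\partial_e]+[\theta_e^\circ\partial_e]&\text{if }v\notin U\text{ and }u\text{ is saturated},
\end{cases}
\]
and opening one branch for each bracket. The three brackets that are multiples of $\partial_e$ mark $e$. In addition, $[\bar\theta_e\partial_e]$ saturates $u$, and $[\theta_e^\circ\partial_e]$ activates $v$. The multigraph $H$, taken together with $o$, is always connected and contains $U$.

A branch stops as soon as one of the following holds, checked in this order:
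\begin{itemize}
\item[(a)] $H$ is not harmless;
\item[(b)] some active block $v\ne o$ has all its edges processed, and no edge was marked from $v$;
\item[(c)] all edges incident to $U$ are processed.
\end{itemize}
Unprocessed edges keep their factors $1+\theta_e\partial_e$. The branching does not depend on the values of the labels, and the product in \eqref{eq:der} is the sum of the terms of all stopped branches.

\emph{Branches of type (b) vanish.}
The edges at $v$ processed before the edge that activated $v$ carry factors that do not involve $x_v$. Since nothing was marked from $v$, its remaining edges were processed from $v$ directly after its activation, each with factor $1$. The only factor involving $x_v$ is therefore the one that activated $v$. It has mean zero in $x_v$.

\emph{Branches of type (c) vanish.}
Here $H$ is harmless, and the unprocessed edges do not involve the labels of $U$. If $H$ is a single loop $e$, then $U=(o)$ and $o$ is not saturated. Only $\theta_e$ involves $x_o$, and its integral against $\mu_1-\mu_0$ is zero by $(*)$.

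Suppose that $H$ is a tree. Then it consists of the activating edges, which form a spanning tree of $U$, and of one edge from each saturated block to a leaf outside $U$. Expand all factors $1+\bar\theta_e\partial_e$, and write each $\theta_e^\circ$ as $\theta_e-\bar\theta_e$. Regard each $\bar\theta_e$ as an edge to a fresh block of its own, whose label is integrated against $\mu_s$. The factor of each resulting term that involves the labels of $U$ is, up to a constant, a product of entries of $\W$ over a forest. This forest arises from $H$ by detaching some activating edges from their far ends and by adding leaves at saturated blocks.

The component of $o$ in the forest is thus a copy of a subtree of $H$, with extra leaves only at blocks that already have a leaf attached. Such extra leaves do not increase the matching number, so the component is harmless. By $(*)$, its expectation is the same for $x_o\sim\mu_0$ and for $x_o\sim\mu_1$. Hence every term integrates to zero under $\EE^o$.

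\emph{Branches of type (a) have bounded size.}
Consider the branch just before its last marking. If $H$ is then a single loop, the final $H$ has two edges. Otherwise $H$ is then a tree rooted at $o$ with $\nu(H)\le r-1$. Because (b) has not occurred, every active block except possibly the latest has a child in $H$. A rooted tree in which $j$ nodes have children has a matching of size at least $j/2$: take those nodes whose depth has the more common parity, and match each to a child. Hence $|U|\le2r-1$ and $|H|\le2|U|-1$ at that time. After the last marking, $|U|\le2r$ and $|H|\le4r$. The final $H$ is either a tree with $\nu(H)\ge r$, or a connected multigraph with a cycle and at least two edges.

Each step has exactly one bracket that does not mark its edge. A branch is therefore determined by $o$, by $H$, and by the brackets chosen on $H$. Since $o$ is a block of $H$, each set $H$ arises from $O(1)$ branches of type (a), counted over all roots.

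\emph{Summation.}
Draw one labeling $x$ with independent $\mu_s$ labels, common to all roots. The integral $\EE^o$ is obtained by replacing $x_o$ with $z$, summing over $z$ with weights $\mu_1(z)-\mu_0(z)$, and averaging over $x$. These weights have total absolute value at most $2$. By \eqref{eq:shift}, after the replacement a branch of type (a) contributes
\[
O(N^{-|H|/2})\cdot\partial_H\phi(\bb+\btheta(x)+\bdelta),
\]
where $\bdelta$ is supported on the edges incident to $U$. There are $O(N)$ such edges, and the entries of $\bdelta$ are $O(N^{-1/2})$. So $\|\bdelta\|_2\le D$ for a constant $D$. Consequently $|G'(s)|\le C\,\EE_x\sum_HR_x(H)$, where $H$ ranges over the first two families in \eqref{eq:three} with $k\le4r$. Applying \eqref{eq:three} and integrating over $s$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\paragraph{Item (i).}
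By conditioning on its random choices, we may assume that the algorithm is a decision tree.

Let $r=1$. Given $\pi$, the two laws are products of Bernoulli laws whose parameters are $\bar p+O(K/\sqrt N)$. By the chain rule, the Kullback--Leibler divergence between the two sequences of answers is $O(qK^2/N)$. Pinsker's inequality bounds the left side of \eqref{eq:main} by $O(K\sqrt{N\eta})$.

Let $r\ge2$. Then $\tr\X=\tr\X'$ and Lemma~\ref{lem:glue} applies. For $0\le k\le K$, let $\PP^{(k)}$ be the model that uses $\X'$ for the first $k$ digits and $\X$ for the others. A factor $K$ can be absorbed in $\Gamma_N$, so it suffices to compare $\PP^{(k-1)}$ with $\PP^{(k)}$.

Condition on $\pi_{k'}$ for all $k'\ne k$. This partitions $[N]$ into blocks of $m$ vertices that share all digits except the $k$-th. Conditionally, the restrictions of $\pi_k$ to the blocks are independent uniform bijections onto $[m]$. For $e=(i,j)$, let $w_e\in(0,1)$ be the product of the other $K-1$ factors of the edge probability. It is the same in both models. Put $b_e=pw_e=\bar p+o(1)$.

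Let $\Omega=\{0,1\}\times[m]$, and let $\W$ be the matrix with the four parts $\W^{\alpha\beta}$ of Lemma~\ref{lem:glue}. Let $\mu_\alpha$ be the law of a uniform bijection from a block onto $\{\alpha\}\times[m]$. The conditional acceptance probabilities under $\PP^{(k-1)}$ and $\PP^{(k)}$ are then $G(0)$ and $G(1)$ in Proposition~\ref{prop:layer}. It remains to verify $(*)$.

For a single loop $(i,j)$, the expectation under $\mu_0$ is $\tr\X/m$ if $i=j$, and $-\tr\X/(m(m-1))$ otherwise. It is the same under $\mu_1$.

Let $H$ be a tree of blocks with $\nu(H)<r$, and fix a side $\alpha$ for each block. Relative to independent uniform digits $(\sigma_i)_{i\in u}$, a uniform bijection on the block $u$ has density
\[
\frac{m^m}{m!}\prod_{\{i,i'\}\subseteq u,\ i\ne i'}(1-1_{\sigma_i=\sigma_{i'}}).
\]
Expand these products. Each term identifies some digits within blocks, and has a coefficient that does not depend on the sides. The expectation in $(*)$ is thus a fixed linear combination of densities, as on the left of \eqref{eq:mixed}, of forests obtained from $H$ by splitting nodes. Each component of such a forest is a copy of a subtree of $H$, so it has matching number below $r$. By Lemma~\ref{lem:glue}, its density does not depend on the sides. This proves $(*)$, and \eqref{eq:main} follows.

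\paragraph{Item (ii).}
If the traces differ, use the trace estimate in Proposition~\ref{prop:alg}. Otherwise, choose $T$ with $\nu(T)=\tau$ and $t(T,\X)\ne t(T,\X')$, and run Algorithm~\ref{alg:tree} with $q=\lceil N^{2-1/\tau}(\log N)^C\rceil$. For $C$ large, its error is $o(1)$ with probability $1-o(1)$. Choosing the nearer of the two densities gives the test.

Finally, the right side of \eqref{eq:main} tends to zero when $q\le N^{2-1/r-\epsilon}$. Taking $r=\tau$, or $r$ arbitrarily large if $\tau=\infty$, gives the last two assertions. \qed

\subsection{Proof of Corollary~\ref{cor:task}}\label{pf:task}

For the lower bound, choose $\X,\X'\in\cX$ with $\Psi(\X)\ne\Psi(\X')$ and $\tau(\X,\X')\ge r$. An estimator whose error is at most one third of the distance between the two values, with probability $2/3$, yields a test for which the left side of \eqref{eq:main} is at least $1/3$.

For the upper bound, fix an accuracy $\varepsilon>0$. The pairs in $\cX^2$ whose $\Psi$-values are at distance at least $\varepsilon$ form a compact set. Each such pair is separated by the trace or by the density of a tree with $\nu\le\tau_\Psi$. By compactness, there are finitely many of these statistics and a $\gamma>0$ such that every such pair differs by at least $\gamma$ in one of them.

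Estimate all these statistics within $\gamma/4$ by Proposition~\ref{prop:alg}. Fix a finite subset of $\cX$ whose vectors of statistics are $\gamma/4$-dense in the maximum norm, and let $\hat\X$ be its member nearest to the estimates. The statistics of $\hat\X$ and $\X$ differ by at most $3\gamma/4$, so $\Psi(\hat\X)$ is within $\varepsilon$ of $\Psi(\X)$. \qed

\subsection{Proof of Proposition~\ref{prop:values}}\label{pf:values}

\paragraph{Item (i).}
Let $n=2\tau-2$, and index the states by $u\in\{\pm1\}^n$. Put $g_j(u)=u_j$ for $j\in[n]$ and $g_0=g_{n+1}=1$. Define
\[
X^\pm_{uv}=\sum_{j=0}^{n-1}g_j(u)g_{j+1}(v)\pm g_n(u)g_{n+1}(v).
\]
Both matrices are centered and have trace zero.

Expanding $t(T,\X^\pm)$ assigns a type $j\in\{0,\ldots,n\}$ to each edge. Say that an edge of type $j$ has level $j$ at its tail and level $j+1$ at its head. Call an assignment \emph{admissible} if each level in $[n]$ occurs an even number of times at each node. An admissible assignment with $a$ edges of type $n$ contributes $(\pm1)^a$, and the other assignments contribute zero. So the two densities differ exactly when some admissible assignment has $a$ odd.

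Given such an assignment, pair up the edge ends of equal level in $[n]$ at each node. This splits the edges of $T$ into paths whose ends have level $0$ or $n+1$. Exactly $a$ of these ends have level $n+1$, so some path joins level $0$ to level $n+1$. It has at least $n+1=2\tau-1$ edges, and hence $\nu(T)\ge\tau$. Conversely, the directed path with edge types $0,1,\ldots,n$ is admissible, has $a=1$, and has matching number $\tau$. Thus $\tau(\X^+,\X^-)=\tau$.

\paragraph{Item (ii).}
With the notation of Lemma~\ref{lem:glue}, let $\mathcal A\subseteq\RR^{2m}$ be the span of the vectors $(\ff_S^0,\ff_S^1)$ over all rooted oriented trees $S$. It is the smallest subspace that contains $\one$ and is closed under entrywise products, under $\X\oplus\X'$, and under its transpose.

A subspace that contains $\one$ and is closed under products consists of the vectors that are constant on the classes of a partition. It is closed under the two matrices exactly when refinement splits no class. So $\mathcal A$ corresponds to the coarsest such partition, which is the output of color refinement. All tree densities agree if and only if every vector in $\mathcal A$ has the same sum over its two halves. Applied to the indicators of the classes, this is Weisfeiler--Leman equivalence. \qed

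\subsection{Proof of Proposition~\ref{prop:alg}}\label{pf:alg}

Every edge $(a,b)$ of $T$ has an end in the cover, so $n_an_b=O(q)$. Each $\hat M_F$ needs one matrix--vector product per edge. This gives the bounds on queries and time.

Write $Y_{ij}=B_{ij}+Z_{ij}$, where $B_{ij}=\EE[Y_{ij}\mid\pi]$. Given $\pi$, the $Z_{ij}$ are independent and centered, with variance $O(N)$. Expanding the product in Definition~\ref{def:model}, as in \cite[Proposition~1]{liao}, gives
\begin{equation}\label{eq:lin}
B_{ij}=\sum_{k=1}^K\X[\pi_k(i),\pi_k(j)]+O(K^2/\sqrt N).
\end{equation}
The trace estimate therefore has conditional mean $\tr\X+O(K/\sqrt N)$ and conditional variance $O(K^{-2})$, as claimed.

Let $\sigma_{a,k}$, for $a\in V(T)$ and $k\in[K]$, be independent and uniform on $[m]$. Put
\[
M_F=\EE\prod_{(a,b)\in F}\sum_{k=1}^K\X[\sigma_{a,k},\sigma_{b,k}]=\tilde O(1).
\]
We claim that
\begin{equation}\label{eq:mse}
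\EE(\hat M_F-M_F)^2=\tilde O\big(1/(N\eta^\nu)\big).
\end{equation}
Expand $\hat M_F$ according to the set $H\subseteq F$ of edges on which $Z$ is chosen rather than $B$.

Let $H\ne\emptyset$, and condition on $\pi$ and the shuffle. The products of entries of $Z$ along $H$ are orthogonal for distinct restrictions of $\iota$ to the nodes of $H$. Since $B_{ij}=O(K)$, this part of $\hat M_F$ has second moment
\[
\tilde O\Big(N^{|H|}\Big/\prod_{a\in V(H)}n_a\Big)=\tilde O\big(N^{|H|-|V(H)|}\eta^{-\nu}\big)=\tilde O\big(1/(N\eta^\nu)\big).
\]
The last step uses that $H$ is a nonempty forest.

For $H=\emptyset$ we have an average of products of entries of $B$, each of size $\tilde O(1)$. The labels at any bounded number of distinct positions of the shuffled list are within $O(1/N)$, in total variation, of independent uniform words. By \eqref{eq:lin}, the mean is $M_F+\tilde O(N^{-1/2})$, and two tuples $\iota,\iota'$ with no common position have covariance $\tilde O(1/N)$. The fraction of pairs with a common position is at most $\sum_a1/n_a=O(1/(N\eta))$. This proves \eqref{eq:mse}.

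Introduce commuting variables $z_e$, $e\in E(T)$, with $z_e^2=0$. For any numbers $a_{e,k}$ we have $\prod_e(1+z_e\sum_ka_{e,k})=\prod_k\prod_e(1+z_ea_{e,k})$. Independence of the digits then gives
\[
\sum_{F\subseteq E(T)}M_F\prod_{e\in F}z_e=\Big(\sum_{F\subseteq E(T)}t(F,\X)\prod_{e\in F}z_e\Big)^K.
\]
Both sums have constant term $1$. Take the $K$-th root by the binomial series, which is finite here, and compare the coefficients of $\prod_ez_e$. This yields
\[
t(T,\X)=\sum_{\mathcal P}(1/K)_{|\mathcal P|}\prod_{F\in\mathcal P}M_F.
\]
The right side is a polynomial of bounded degree with bounded coefficients. By \eqref{eq:mse} and Chebyshev's inequality, with probability $1-o(1)$ all the errors $|\hat M_F-M_F|$ are $\tilde O((N\eta^\nu)^{-1/2})$. Since $N\eta^\nu\ge1$, all $M_F$ and $\hat M_F$ are then $\tilde O(1)$. The polynomial has Lipschitz constant $\tilde O(1)$ in this range, and the result follows. \qed

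\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{pf:trade}

\paragraph{Item (i), upper bound.}
The row means of $\X_0$ are distinct. Hence solving \eqref{eq:solve}, with the roots ordered as for $\X_0$, is a smooth map on a neighborhood of the tree densities of $\X_0$. Take $\cX$ small enough that its densities lie in the interior of a compact ball within this neighborhood. Estimate the finitely many densities in \eqref{eq:solve} by Algorithm~\ref{alg:tree}, each with a small constant fraction of the budget. For $q\ge N^{3/2}(\log N)^{C'}$ with $C'$ large, the errors are $\tilde O((N\eta^2)^{-1/2})=\tilde O(N^{3/2}/q)$ and tend to zero. The Lipschitz property gives the same bound for $\hat\X$. For smaller $q$, return $\X_0$.

\paragraph{Item (i), lower bound.}
Let $\mathbf g=(1,-1,0,\ldots,0)^\T$ and $\X_s=\X_0+s\mathbf g\mathbf g^\T$ for $0\le s\le1$. We claim that every decision tree of depth at most $q$ satisfies
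\begin{equation}\label{eq:local}
\Big|\frac{d}{ds}\PP_{\X_s}(\mathrm{accept})\Big|\le\Gamma_N\big(1+q/N^{3/2}\big).
\end{equation}
The derivative is a sum of $K$ terms, one for each digit. In the $k$-th term, condition on the other digits. Define the blocks, $w_e$, and $b_e$ as in Appendix~\ref{pf:main}, now with $\Omega=[m]$ and $\W=\X_s$. The conditional term is
\[
\sum_{e=(i,j)}\EE\Big[\dot\theta_e\,\partial_e\prod_{e'\ne e}(1+\theta_{e'}\partial_{e'})\,\phi(\bb)\Big],\qquad
\dot\theta_e=w_eg_{y_i}g_{y_j}/\sqrt N.
\]
The loops contribute at most $\Gamma_N$ by \eqref{eq:three}.

Suppose that $e$ joins distinct blocks $u$ and $v$. Then $\dot\theta_e$ has mean zero in each of $x_u$ and $x_v$ separately. Apply the identity
\[
\prod_j(1+a_j)=1+\sum_ja_j\prod_{j'>j}(1+a_{j'})
\]
to the factors of the edges $e'\ne e$ incident to $u$. The term $1$ vanishes on integrating $x_u$, and each other term singles out one edge $e'$. If $e'$ is parallel to $e$, set $H=\{e,e'\}$. Otherwise, apply the identity again to those remaining factors whose edges are incident to $v$. The term $1$ now vanishes on integrating $x_v$, and each other term singles out an edge $e''$. Set $H=\{e,e',e''\}$.

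In all cases $H$ is a path with three edges, or is connected with a cycle and at least two edges. Each $H$ arises $O(1)$ times. Its evaluation point differs from $\bb+\btheta(x)$ only on edges incident to $u$ or $v$, by $O(N^{-1/2})$ on each, so its term is $O(R_x(H))$. By \eqref{eq:three} with $r=2$, these terms sum to at most $\Gamma_N(\sqrt N\eta+\sqrt\eta)$. This proves \eqref{eq:local}.

Every nonidentity permutation changes $\X_0$, because its row means are distinct. So $d(\X_0,\X_s)=s$ for small $s$. Take $s=1/(4\Gamma_N(1+q/N^{3/2}))$, for which $\X_s\in\cX$. By \eqref{eq:local}, the acceptance probabilities of any $q$-query test under $\X_0$ and $\X_s$ differ by at most $1/4$. An estimator with error below $s/2$ and success probability $2/3$ would give a difference of at least $1/3$. Hence $\varepsilon_N(q)\ge s/2$.

\paragraph{Item (ii).}
Let $\X'=\X_0+s\bDelta$, with $\bDelta$ as in Remark~\ref{rem:svd} and $s>0$ small and fixed. Then $\X'\in\cX$ and $d(\X_0,\X')=s$. The two matrices have the same row means, column means, and trace, so $\tau(\X_0,\X')\ge2$. Theorem~\ref{thm:main} gives $\varepsilon_N(q)\ge s/2$ for $q\le N^{3/2-\epsilon}$.

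\paragraph{Item (iii).}
With $\mathbf g=(1,-1)^\T$, every centered $2\times2$ matrix has the form $\alpha\mathbf g\one^\T+\beta\one\mathbf g^\T+\gamma\mathbf g\mathbf g^\T$. Its trace is $2\gamma$, and the three stars with two edges have densities $\alpha^2$, $\beta^2$, and $\alpha\beta$. These determine the matrix up to $(\alpha,\beta)\mapsto(-\alpha,-\beta)$, which is the exchange of the two states. Thus $\tau(\X,\X')=1$ whenever $d(\X,\X')>0$. Apply Corollary~\ref{cor:task} to the map that sends $\X$ to its class under permutations, with the metric $d$. \qed

\end{document}
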